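# Best-Basis Compressibility of i.i.d. Processes Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the canonical basis, the fixed-rate best $k$-term approximation error of an ergodic process has an almost sure limit, given in closed form by a one-dimensional marginal. This work studies the same limit when the orthonormal basis is chosen optimally. For i.i.d. processes with a symmetric marginal, we show that the squared best-basis error is the convex envelope of the squared errors obtained by passing the process through linear time-invariant filters. In particular, it is computable. The main theorem shows that, without symmetry, no computable characterization exists. For every rational rate in $(0,1)$, approximating the best-basis error of an i.i.d. process with a finite rational alphabet and rational probabilities is Turing equivalent to the halting problem. The proof encodes the subgroup tests of Bowen, Chapman, Lubotzky and Vidick as packing problems for orthogonal vectors, and then encodes each packing problem in a single distribution on the real line.

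## 1. Introduction

Amini, Unser and Marvasti [1] and Gribonval, Cevher and Davies [2] measured the compressibility of a random sequence by the relative error left when a fixed fraction of its largest entries is retained. Silva and Derpich [3] extended their analysis from i.i.d. to stationary ergodic processes. Silva [4] proved that this error converges almost surely for every asymptotically mean stationary (AMS) process. In the ergodic case, the limit is an explicit function of the one-dimensional marginal of the stationary mean.

These results concern the coordinates in which the process is given. In applications, a signal is first expanded in a basis designed to make it sparse. The quantity of interest is then the error in the best basis, and it is natural to ask for a characterization of that quantity comparable to the one in [4].

For Gaussian vectors, Mallat and Zeitouni [5] conjectured that the Karhunen–Loève basis is optimal. Litvak and Tikhomirov [6] proved this up to a constant. Gao, Ji and Liu [7] showed that this basis retains the optimal energy up to a factor $1+O(k^{-1/2})$, which answers the Gaussian question at a fixed rate. Non-Gaussian results concern particular models, such as spike processes [8] and stable autoregressive processes [9]. In the related problem of transform coding, the Karhunen–Loève basis can be suboptimal [10], and optimality conditions are known at high resolution [11]. To our knowledge, the best-basis error has not been characterized even for i.i.d. processes.

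### 1.1 Contributions of this Work

The first result (Theorem 1) determines the best-basis error of every symmetric i.i.d. process of finite variance. The optimization over orthogonal matrices of all sizes reduces to an optimization over one filter.

The main result (Theorem 2) shows that the best-basis error of a general i.i.d. process is not a computable function of its marginal, at any rational rate in $(0,1)$. Hence the formula of [4] has no computable best-basis counterpart on any class containing the i.i.d. processes. Moreover, no effectively enumerable family of lower bounds is tight.

Uncomputable limits are known for channels with memory [12], and have recently been reported for quantum channels and Gaussian networks [13, 14]. In Theorem 2 there is no memory and no network: the whole instance is one scalar distribution. The source of undecidability is the theorem behind the refutation of the Aldous–Lyons conjecture [15, 16], which we use as a black box. Our contribution is the pair of reductions that connects it to sparse approximation (Lemmas 2 and 4).

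### 1.2 Organization of the Paper

Section 2 defines the best-basis error. Sections 3 and 4 state and interpret the two results, and Section 5 discusses their scope. The theorems are proved in Sections 6 and 7, and the supporting lemmas in the Appendices.

## 2. Preliminaries

For $x\in\mathbb R^n$, let $\sigma_2(k,x)$ be the Euclidean norm of what remains of $x$ after its $k$ entries of largest magnitude are removed. Put $\tilde\sigma_2(k,x)=\sigma_2(k,x)/\|x\|$, with $0/0=0$.

Let $\nu$ be a probability on $\mathbb R$ with finite second moment $m_\nu$. Let $Q_\nu$ be the quantile function of $|Y|$, where $Y\sim\nu$. For $r\in[0,1]$ define

$$g(\nu,r)=\int_0^{1-r}Q_\nu(s)^2\,ds=\min\Big\{\int y^2\psi\,d\nu:\ 0\le\psi\le1,\ \int\psi\,d\nu=1-r\Big\}.\tag{1}$$

By [4, Theorem 1], if the stationary mean of an AMS ergodic process has marginal $\nu$ with $0<m_\nu<\infty$, then $\tilde\sigma_2(\lfloor rn\rfloor,X^n)$ converges almost surely to

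$$f_\nu(r)=\big(g(\nu,r)/m_\nu\big)^{1/2}.$$

We use two standard consequences of (1). First, for $r\in(0,1)$,

$$g(\nu,r)=\max_{a\ge0}L(\nu,a),\qquad L(\nu,a)=\int\min(y^2,a^2)\,d\nu-ra^2.\tag{2}$$

The maximum is attained at $a=Q_\nu(1-r)$, which satisfies $a^2\le m_\nu/r$. Second, with $W_2$ the quadratic Wasserstein distance,

$$\big|g(\nu,r)^{1/2}-g(\nu',r)^{1/2}\big|\le W_2(\nu,\nu').\tag{3}$$

### 2.1 The Best-Basis Approximation Error Function

From now on $(X_i)_{i\ge1}$ is i.i.d. with marginal $\mu$, and $X^n=(X_1,\dots,X_n)$. We assume $0<m_\mu<\infty$, since the error already vanishes in the canonical basis when $m_\mu=\infty$ [2, 4].

**Definition 1.** For $r\in(0,1)$, the *best-basis approximation error* $f^*_\mu(r)$ is the infimum of the numbers $d$ for which there are deterministic orthogonal matrices $U_n\in O(n)$ with

$$\limsup_{n\to\infty}\tilde\sigma_2(\lfloor rn\rfloor,U_nX^n)\le d\quad\text{almost surely.}$$

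For a unit vector $u\in\mathbb R^n$, let $\mu_u$ be the law of $\langle u,X^n\rangle$. For $U\in O(n)$, let $\mu_U$ be the average of $\mu_u$ over the $n$ rows $u$ of $U$. Its second moment is $m_\mu$.

**Lemma 1.** *For every $r\in(0,1)$,*

$$m_\mu f^*_\mu(r)^2=D(\mu,r):=\inf_{n\ge1}\ \min_{U\in O(n)}g(\mu_U,r).$$

The proof is given in Appendix A.

### 2.2 Computability

Let $\mathcal Q$ be the set of probabilities $\mu\ne\delta_0$ with mean zero, finite support in $\mathbb Q$ and rational masses. Each has a finite description. A real function on $\mathcal Q$ is *computable* if an algorithm, given $\mu$ and $k\in\mathbb N$, returns its value to within $1/k$. A set is *recursively enumerable* (r.e.) if an algorithm lists its elements.

## 3. Best-Basis Characterization for Symmetric i.i.d. Processes

By a *filter* we mean a unit vector $h$ of any finite length. The process $Y_t=\sum_jh_jX_{t+j}$ is stationary and ergodic with marginal $\mu_h$, so its error function in the canonical basis is $f_{\mu_h}$.

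### 3.1 Main Result

**Theorem 1.** *Let $\mu$ be symmetric about zero.*

*i) On $(0,1)$, the function $(f^*_\mu)^2$ equals the lower convex envelope on $[0,1]$ of $\inf_h f_{\mu_h}^2$. Equivalently,*

$$f^*_\mu(r)^2=\frac1{m_\mu}\sup_{a\ge0}\Big\{\inf_h\ \mathbb E\min\Big(\big(\textstyle\sum_jh_jX_j\big)^2,a^2\Big)-ra^2\Big\}.\tag{4}$$

*ii) If $\mathbb E|X_1|^3<\infty$, restricting (4) to filters of length $2M$ increases the inner infimum by at most $4a\,\mathbb E|X_1|^3/(m_\mu\sqrt M)$. In particular, for rational $r$, the map $\mu\mapsto f^*_\mu(r)$ is computable on the symmetric members of $\mathcal Q$.*

The proof is given in Section 6.

### 3.2 Analysis and Interpretations of Theorem 1

1. A filter is in general far from being an orthogonal map. Nevertheless, for a symmetric input, any compressibility produced by a filter can be produced by an orthonormal basis. Since $f_\mu^2$ is convex, the canonical basis is optimal at all rates if and only if $f_{\mu_h}\ge f_\mu$ for every filter $h$.

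2. This condition holds when $X_i=\sqrt{V_i}\,G_i$ with $G_i$ standard normal and independent of $V_i$. Indeed, $\sum_j h_jX_j$ has the law of $(\sum_jh_j^2V_j)^{1/2}G_1$, and $v\mapsto\mathbb E\min(vG_1^2,a^2)$ is concave, so Jensen's inequality applies. This is a standard argument for Gaussian mixtures [17]. It covers the Laplace law and Student's $t$-laws of finite variance, and it explains the loss of compressibility under filtering observed numerically in [4].

3. The condition can fail. For $\mu$ uniform on $\{-1,1\}$ we have $f_\mu(1/2)=1/\sqrt2$, whereas $h=(1,1)/\sqrt2$ gives $f^*_\mu(1/2)=0$.

## 4. Uncomputability for General i.i.d. Processes

### 4.1 Main Result

**Theorem 2.** *Fix a rational $r\in(0,1)$. Let $\mu$ range over $\mathcal Q$ and $d$ over the positive rationals.*

*i) The set $\{(\mu,d):f^*_\mu(r)<d\}$ is r.e.*

*ii) The set $\{(\mu,d):f^*_\mu(r)>d\}$ is not r.e.*

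*iii) The function $\mu\mapsto f^*_\mu(r)$ is not computable. Approximating it to a prescribed accuracy is Turing equivalent to the halting problem.*

The proof is given in Section 7.

### 4.2 Analysis and Interpretations of Theorem 2

1. Part iii) excludes every expression for $f^*_\mu(r)$ that can be evaluated to arbitrary accuracy. This includes single-letter formulas whose auxiliary variables have computably bounded alphabets.

2. There is no computable function $N(\mu,k)$ such that block transforms of size at most $N(\mu,k)$ always come within $1/k$ of $f^*_\mu(r)$. Otherwise, minimizing over finitely many compact groups would compute $f^*_\mu(r)$. In the symmetric case such a bound follows from Theorem 1 and its proof.

3. Parts i) and ii) locate the difficulty in the converse. Every true strict upper bound is certified by one finite matrix. By contrast, in any sound and effectively axiomatized theory, some true inequality $f^*_\mu(r)>d$ has no proof.

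4. The right-hand side of (4) is a computable lower bound on $f^*_\mu(r)^2$ throughout $\mathcal Q$, so it is not always tight. With a symmetric marginal, the signs of the entries of a basis vector can be changed at no cost, and this freedom suffices to achieve orthogonality. An asymmetric marginal can reward a prescribed list of vectors, signs included. Fitting permuted copies of these vectors into one orthonormal basis then becomes a constraint problem on arbitrarily large graphs.

## 5. Summary and Discussion of the Results

In the canonical basis, one formula describes the compressibility of all AMS ergodic processes. Once the basis is optimized, a formula survives for symmetric i.i.d. processes, but no computable formula covers all i.i.d. processes.

The results concern orthonormal bases and the $\ell_2$ error, which is the norm these bases preserve. Theorem 2 concerns arbitrary accuracy. The distributions in its proof are close to a Gaussian, and the differences to be resolved are small and depend on the instance. It therefore does not exclude useful estimates of fixed accuracy. We do not know whether a fixed accuracy is already out of reach for finite-state sources with memory, or whether Theorem 2 extends to non-orthogonal bases.

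## 6. Proof of Theorem 1

**Part i).** We use the classical Hurwitz–Radon construction of orthogonal designs [18]. Let $h\in\mathbb R^k$ be a filter. On the space with orthonormal basis $(e_x)_{x\in\{0,1\}^k}$, define

$$E_je_x=(-1)^{x_1+\dots+x_{j-1}}e_{x^{(j)}},$$

where $x^{(j)}$ is $x$ with its $j$th bit flipped. These matrices are symmetric, $E_j^2=I$, and $E_iE_j=-E_jE_i$ for $i\ne j$. Hence $U=\sum_jh_jE_j$ is symmetric with $U^2=I$, so it is orthogonal. Every row of $U$ carries $\pm h_1,\dots,\pm h_k$ in distinct positions and zeros elsewhere. As $\mu$ is symmetric, $\mu_U=\mu_h$.

Direct sums of these matrices realize every finite mixture of the laws $\mu_h$ with rational weights. Conversely, every $\mu_U$ is such a mixture. By (3), $D(\mu,r)$ is therefore the infimum of $g(\cdot,r)$ over all finite mixtures of the $\mu_h$.

The second expression in (1) gives

$$g\Big(\sum_i\pi_i\nu_i,r\Big)=\min\Big\{\sum_i\pi_ig(\nu_i,r_i):\ r_i\in[0,1],\ \sum_i\pi_ir_i=r\Big\}.$$

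Thus $D(\mu,\cdot)$ is the lower convex envelope of $\inf_hg(\mu_h,\cdot)$. Each $\mu_h$ has second moment $m_\mu$, which proves the first assertion. The envelope is non-increasing, so on $(0,1)$ it is the supremum of its affine minorants of slopes $-a^2$. Formula (4) follows from

$$\min_{0\le s\le1}\{g(\nu,s)+a^2s\}=\int\min(y^2,a^2)\,d\nu.$$

**Part ii).** For independent centered variables $\xi_j$ with total variance $s^2$, the $L^1$ Berry–Esseen inequality [19] states that

$$W_1\Big(\mathrm{Law}\big(\textstyle\sum_j\xi_j\big),N(0,s^2)\Big)\le s^{-2}\sum_j\mathbb E|\xi_j|^3.$$

Given $h$, keep its $M$ largest entries and replace the others by $M$ equal entries with the same total energy. The old and the new tail both have entries of magnitude at most $M^{-1/2}$. Both tail sums are therefore within $\mathbb E|X_1|^3/(m_\mu\sqrt M)$ of the same Gaussian in $W_1$. Since $\min(y^2,a^2)$ is $2a$-Lipschitz in $y$, the stated bound follows.

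Only $a^2\le m_\mu/r$ matters in (4). The problem thus reduces, with an explicit error, to optimizing a computable continuous function over explicit compact sets. ∎

## 7. Proof of Theorem 2

### 7.1 Preliminaries

**Definition 2.** A *subgroup test* consists of a finite set $S$, a finite subset $W$ of the free group $F(S)$, and a family $\mathcal P$ of subsets of $W$. Given an action of $F(S)$ on a finite nonempty set, a point $x$ *passes* if $\{h\in W:hx=x\}\in\mathcal P$. The action is *perfect* if every point passes. The *value* of the test is the supremum, over finite actions, of the fraction of points that pass.

**Theorem 3** ([15, Theorems 7.3 and 7.4], [16]). *There is an algorithm that assigns a subgroup test to each Turing machine, with the following properties. If the machine halts, the test has a perfect finite action. If it does not halt, the value is strictly less than $1$.*

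In [15] a test is a probability distribution on finitely many conditions of the above kind. Taking the conjunction of those with positive probability gives the form stated here, since this preserves perfect actions and cannot increase the value.

**Definition 3.** A *pattern system* $\mathcal V$ is a finite nonempty list of vectors $v_j$ with nonzero rational entries, together with rational weights $w_j\ge1$.

- A *placement* of $v_j$ in $\mathbb R^n$ is a vector obtained by writing the entries of $v_j$, with their signs, in distinct coordinates, and zeros elsewhere. Its weight is $w_j$.
- A *packing* is a family of pairwise orthogonal placements in $\mathbb R^n$. Its *density* is its total weight divided by $n$.
- $\rho(\mathcal V)$ is the supremum of the densities of all packings.

Let $A$ be the set of all entries of the patterns, and let $\tilde A=A\cup(-A)\cup\{0\}$. We call $\mathcal V$ *separated* if:

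- **(S1)** the entries of the patterns, taken together, have pairwise distinct absolute values;
- **(S2)** if all entries of $tv_j$ belong to $\tilde A$, then $t\in\{0,1,-1\}$.

The first reduction turns tests into packing problems.

**Lemma 2.** *From a subgroup test one can compute a separated pattern system $\mathcal V$ such that:*

*i) if the test has a perfect finite action, then $\mathcal V$ has a packing of density $1$;*

*ii) if the test has value less than $1$, then $\rho(\mathcal V)<1$.*

To relate packings to approximation, put $u_j=v_j/\|v_j\|$. For a centered $\mu$ and nonnegative numbers $\pi_j$ with $\sum_j\pi_jw_j=1$, define

$$\nu_\pi=\sum_j\pi_j\mu_{u_j}+\Big(1-\sum_j\pi_j\Big)N(0,m_\mu),\qquad B(\mu)=\max_\pi g(\nu_\pi,r).\tag{5}$$

By (2), $B(\mu)$ is the maximum of an explicit continuous function of $(\pi,a)$ over an explicit compact set. It is therefore computable from $\mathcal V$ and $\mu\in\mathcal Q$.

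**Lemma 3.** *If $\mathcal V$ has a packing of density $1$, then $D(\mu,r)\le B(\mu)$ for every $\mu\in\mathcal Q$.*

**Lemma 4.** *If $\mathcal V$ is separated and $\rho(\mathcal V)<1$, then $D(\mu,r)>B(\mu)$ for some $\mu\in\mathcal Q$.*

These lemmas are proved in Appendices B, C and D.

### 7.2 Main Argument

**Part i).** Rational orthogonal matrices are dense in $O(n)$, because every orthogonal matrix is a product of reflections. By Lemma 1 and (3), $f^*_\mu(r)<d$ holds exactly when $g(\mu_U,r)<m_\mu d^2$ for some rational orthogonal matrix $U$. For each such $U$ this is a comparison of two explicit rational numbers.

**Part ii).** Given a Turing machine $M$, compute its test by Theorem 3 and then the system $\mathcal V$ of Lemma 2. If $M$ halts, Lemma 3 gives $D(\mu,r)\le B(\mu)$ for all $\mu\in\mathcal Q$. If it does not, Lemma 4 gives the opposite strict inequality for some $\mu\in\mathcal Q$. By Lemma 1,

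$$M\text{ does not halt}\iff\exists(\mu,d):\quad B(\mu)<m_\mu d^2\ \text{ and }\ f^*_\mu(r)>d.\tag{6}$$

The condition $B(\mu)<m_\mu d^2$ is r.e. in $(M,\mu,d)$. If the condition $f^*_\mu(r)>d$ were also r.e., the set of non-halting machines would be r.e., which is false.

**Part iii).** With an oracle that approximates $f^*_\mu(r)$, one can search for a witness to (6) while running $M$. Exactly one of the two procedures terminates, so the oracle decides the halting problem. Conversely, by part i), a halting oracle decides whether $f^*_\mu(r)<d$, and bisection gives any desired accuracy. ∎

## Appendix A. Proof of Lemma 1

Fix $U\in O(N)$. Apply it to consecutive blocks of $X^n$, leaving the final incomplete block unchanged. By the strong law of large numbers, the empirical distribution $\nu_n$ of the resulting coefficients converges weakly to $\mu_U$ almost surely. Its second moment $\|X^n\|^2/n$ tends to $m_\mu$, so the convergence holds in $W_2$. The squared best $k$-term error is $n\,g(\nu_n,k/n)$. By (3) and the continuity of $g(\mu_U,\cdot)$, the squared relative error tends to $g(\mu_U,r)/m_\mu$. Hence $m_\mu f^*_\mu(r)^2\le D(\mu,r)$.

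For the converse, note that $\sigma_2(k,y)^2\ge\sum_i\min(y_i^2,a^2)-ka^2$ for all $y$ and $a$. By (2), every $U_n\in O(n)$ satisfies

$$n^{-1}\mathbb E\,\sigma_2(\lfloor rn\rfloor,U_nX^n)^2\ge g(\mu_{U_n},r)\ge D(\mu,r).$$

The normalized squared errors are bounded by $\|X^n\|^2/n$, which tends to $m_\mu$ almost surely and in $L^1$. If $d$ is admissible in Definition 1, Fatou's lemma applied to the difference gives $D(\mu,r)\le m_\mu d^2$. ∎

## Appendix B. Proof of Lemma 2

Placements will represent the points of an action. Their entries are chosen so that two placements can overlap only as neighboring points would.

### B.1 Types and cells

Let $\Sigma=S\cup S^{-1}$. Let $H\subset F(S)$ be a ball about the identity, of radius $R\ge1$, that contains $W$. A *name* is an element of $\{1,\dots,|H|^2\}$. A *label* $\ell$ is a map from $\Sigma\cup\{1\}$ to names, and the name of $\ell$ is $\ell(1)$.

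A *type* $T=(p,\Delta)$ consists of a map $p$ from $H$ to labels and a family $\Delta$ of three-element subsets of $p(H)$. Each member of $\Delta$ must contain the *center* $\ell_T=p(1)$. We require:

- **(T1)** distinct labels in $p(H)$ have distinct names;
- **(T2)** if $s\in\Sigma$ and $h,sh\in H$, then $p(h)(s)$ is the name of $p(sh)$, and $\{p(1),p(h),p(sh)\}\in\Delta$ whenever these three labels are distinct;
- **(T3)** $\{h\in W:p(h)=p(1)\}\in\mathcal P$.

The finitely many types can be listed. If there are none, Section B.3 shows that no action is perfect. We then output the single pattern $(1,2)$ with weight $1$, which is separated and has $\rho=1/2$. Assume from now on that types exist.

A type $T$ with center $\ell$ has the following *cells*, each with a set of *owners*:

- each triangle in $\Delta$, owned by its three labels;
- for each $\ell'\in p(H)\setminus\{\ell\}$, the *pair* $\{\ell,\ell'\}$ and the *lock* $\big(\{\ell,\ell'\},\{t\in\Delta:\ell'\in t\}\big)$, both owned by $\ell$ and $\ell'$;
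- two *private* cells $(T,1)$ and $(T,2)$, owned by $\ell$ alone.

A triangle, pair or lock may be a cell of several types. Let $o(q)$ be the number of owners of the cell $q$.

### B.2 The patterns

Introduce a variable $Y_{\ell,q}$ for each cell $q$ and each owner $\ell$ of $q$, and a variable $\zeta_T$ for each type. Define

$$v_T=\zeta_T\,(Y_{\ell_T,q})_{q\text{ cell of }T},\qquad w_T=\sum_{q\text{ cell of }T}\frac1{o(q)}.$$

For a lock $e=(\{\ell,\ell'\},\Delta')$, let $J(e)$ consist of $e$, the pair $\{\ell,\ell'\}$ and the triangles of $\Delta'$. Impose the relation

$$\Phi_e:=\sum_{q\in J(e)}Y_{\ell,q}Y_{\ell',q}=0.\tag{7}$$

Solve each relation (7) for one of its two lock variables, say $Y_{\ell',e}$. Treat all remaining variables as independent indeterminates. The solved variable is a nonzero rational function, because the pair contributes a term to (7).

*Claim: a quadratic form in the $Y$'s that vanishes under this substitution is a linear combination of the $\Phi_e$.*

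To see this, subtract multiples of the $\Phi_e$ so that no monomial contains both variables of one lock. For each lock $e$, give $Y_{\ell,e}$ degree $1$, $Y_{\ell',e}$ degree $-1$, and all other variables degree $0$. The substitution preserves the resulting multigrading. Each homogeneous component of the remainder is one monomial in lock variables times a polynomial in the other variables. The monomial remains nonzero after substitution, so the polynomial is zero. This proves the claim.

As rational functions, the entries of the patterns are distinct up to sign. This gives (S1) generically. For (S2), let $x_0,x_1$ be the private entries of $v_T$. If $t\ne0$ and $tv_T$ has entries in $\tilde A$, then $tx_0=\pm x'$ and $tx_1=\pm x''$ with $x',x''\in A$. Hence $x'x_1=\pm x''x_0$. The private variable of $x_0$ occurs in no other entry, so this identity forces $x'=x_0$ and $t=\pm1$.

The inner product of placements of $v_T$ and $v_{T'}$ equals $\zeta_T\zeta_{T'}\Psi$, where

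$$\Psi=\sum_qY_{\ell_T,q}Y_{\ell_{T'},\iota(q)}\tag{8}$$

and $\iota$ is the partial injection between cells that records the shared coordinates. There are finitely many forms (8).

We now assign nonzero rational values to all variables so that (7), (S1) and (S2) hold, and so that no form (8) outside the span of the $\Phi_e$ vanishes. By the preceding paragraphs, it suffices to avoid the zeros and poles of finitely many nonzero rational functions. Such values exist, and exhaustive search finds them. This defines $\mathcal V$.

Suppose that two overlapping placements are orthogonal. Then $\Psi=\sum_em_e\Phi_e$, where $m_e$ is the coefficient in $\Psi$ of the product of the two variables of $e$. This coefficient vanishes unless $e$ is a cell of both types and is owned by the two centers. A type has at most one lock with given owners, so $\Psi=\Phi_e$ for a single lock $e$. We have proved:

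> **(O)** Two placements are orthogonal if and only if their supports are disjoint or they are *linked*. Here linked means that their centers are the two owners of a common lock $e$, and that they share exactly one coordinate for each $q\in J(e)$, which both use for the cell $q$, and no other coordinate.

### B.3 Proof of part i)

Take a perfect action on a finite set. Join $x$ and $y$ by an edge if $x\ne y$ and $y\in Hx$. Each point has fewer than $|H|^2$ other points within distance two. We can therefore assign names greedily so that distinct points within distance two have distinct names.

Let $\ell_x(s)$ be the name of $sx$, and put $p_x(h)=\ell_{hx}$. Let $\Delta_x$ consist of the label sets of the graph triangles through $x$. Points of $Hx$ have distinct names and $x$ passes the test, so $T_x=(p_x,\Delta_x)$ satisfies (T1)–(T3).

Create two coordinates for each point, two for each edge (its pair and its lock), and one for each triangle. Place $v_{T_x}$ on the coordinates of $x$ and of the edges and triangles containing $x$. Non-adjacent points receive disjoint supports. Adjacent points receive linked placements, since both determine their lock from the triangles containing their common edge. By (O) this is a packing. A coordinate representing a cell $q$ is used by exactly $o(q)$ placements, so the density is $1$.

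### B.4 Proof of part ii)

Consider a packing in $\mathbb R^n$ of density at least $1-\eta$, with $\eta\le1/2$. We construct an action in which all but a fraction $O(\eta)$ of the points pass. This shows that $\rho(\mathcal V)\ge1$ forces the value to be $1$.

By (O), all placements using a given coordinate use it for the same cell $q$, and their centers are distinct owners of $q$. Call a used coordinate *deficient* if it has fewer than $o(q)$ users. Each coordinate contributes at most $1$ to the total weight, and a deficient one at most $2/3$. So at most $3\eta n$ coordinates are deficient.

Call a placement *good* if it uses no deficient coordinate. The number $b$ of placements that are not good is at most $6\eta n$. The total number of placements is at least $n/(2\max_Tw_T)$.

For a placement $x$ of type $(p_x,\Delta_x)$ with center $\ell_x$, let $\mathcal N[x]$ consist of $x$ and the placements linked to it. Their centers belong to $p_x(H)$. These centers are distinct, since two neighbors with the same center would share a lock coordinate of $x$, contrary to (O). By (T1), their names are distinct too. For $s\in\Sigma$, define $s\cdot x$ to be the member of $\mathcal N[x]$ whose center has name $\ell_x(s)$, if there is one.

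Let $x$ be good. Its pair coordinates are fully used, so for each $h\in H$ there is a unique $x_h\in\mathcal N[x]$ with center $p_x(h)$. We claim that

$$s\cdot x_h=x_{sh}\qquad(s\in\Sigma,\ \ h,sh\in H).\tag{9}$$

By (T2) the center of $x_{sh}$ has the required name, so it remains to check that $x_{sh}\in\mathcal N[x_h]$. This is immediate if two of $x,x_h,x_{sh}$ coincide. Otherwise their centers form a triangle of $\Delta_x$. The corresponding coordinate of $x$ has three users, which must be $x$, $x_h$ and $x_{sh}$. The last two are then linked by (O).

In particular $s^{-1}\cdot(s\cdot x)=x$ for good $x$. For $s\in S$, the map $x\mapsto s\cdot x$ is therefore injective on good placements. Extend it from the good placements to a permutation $P_s$ of all placements. These permutations define an action $h\mapsto P_h$ of $F(S)$.

For each $s\in\Sigma$, the equality $P_sy=s\cdot y$ holds for all but at most $b$ placements $y$. Reading a word $h\in W$ one letter at a time and using (9), we get $P_hx=x_h$ for all but at most $Rb$ good placements $x$. Hence all but $(1+R|W|)b$ placements satisfy

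$$\{h\in W:P_hx=x\}=\{h\in W:p_x(h)=p_x(1)\}.$$

By (T3) they pass the test. The remaining fraction is $O(\eta)$. ∎

## Appendix C. Proof of Lemma 3

Take a packing of density $1$ in $\mathbb R^n$, with $n\pi_j$ placements of $v_j$. Then $\sum_j\pi_jw_j=1$. Normalize the placements and complete them to an orthonormal basis of $\mathbb R^n$.

For $M=2^k$, form an orthonormal basis of $\mathbb R^n\otimes\mathbb R^M$ as follows. Tensor each normalized placement with the canonical basis of $\mathbb R^M$, and each completing vector with the normalized Hadamard basis. Coefficients of the first kind have the laws $\mu_{u_j}$. Coefficients of the second kind have the form $M^{-1/2}\sum_{i\le M}\pm\xi_i$, with $\xi_i$ i.i.d., centered and of variance $m_\mu$. By Lindeberg's theorem their laws tend to $N(0,m_\mu)$, uniformly in the signs.

The corresponding laws $\mu_U$ therefore converge weakly to $\nu_\pi$. All these laws have second moment $m_\mu$, so the convergence holds in $W_2$. By (3), $D(\mu,r)\le g(\nu_\pi,r)\le B(\mu)$. ∎

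## Appendix D. Proof of Lemma 4

We perturb the standard Gaussian density $\gamma$ by rapid oscillations whose frequencies are proportional to the entries of the patterns. Such oscillations survive in $\langle u,X^n\rangle$ only when $u$ is almost parallel to a vector of frequencies. The phases are chosen so that, to leading order, only placements of the patterns reduce the error. Modulated Gaussians that can be detected only near special directions are familiar from the continuous learning-with-errors problem [20].

### D.1 The distribution

Choose numbers $\omega_\alpha>0$, for $\alpha\in A$, that sum to $1$ over the entries of each pattern. Choose them so that $\sum_\alpha k_\alpha\omega_\alpha=1$, with integers $k_\alpha\ge0$, holds only when $(k_\alpha)$ is the indicator of the entries of one pattern. A generic point of the product of simplices has this property. Indeed, such an equation holds identically only if $k_\alpha$ is constant on each pattern and these constants sum to $1$.

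Using (S1), set $\omega(\pm\alpha)=\omega_\alpha$ and $s(\pm\alpha)=\pm\omega_\alpha$ for $\alpha\in A$, and $\omega(0)=s(0)=0$. For $z\in\tilde A^n$ put

$$\omega(z)=\sum_i\omega(z_i),\qquad s(z)=\sum_is(z_i).$$

We call $\omega(z)$ the *order* of $z$. Only finitely many orders lie in any bounded interval. Let $\omega_-<1<\omega_+$ be the possible orders adjacent to $1$, and fix $\theta\in(\pi/2,\pi)$ with $\theta\omega_-<\pi/2$.

Call $z$ *special* if $z$ or $-z$ is a placement. Then $|s(z)|=1$. If $\omega(z)\le1$ and $z$ is not special, then $|s(z)|\le\omega_-$. This is clear when $\omega(z)<1$. When $\omega(z)=1$, the vector $z$ is a placement with some but not all signs changed, so $s(z)$ is a difference of two orders smaller than $1$.

Choose $b_\alpha>0$ whose product over the entries of $v_j$ is $w_j\|v_j\|^2$. For $\varepsilon>0$ define

$$c(0)=1,\qquad c(\pm\alpha)=b_\alpha\varepsilon^{\omega_\alpha}e^{\pm i\theta\omega_\alpha},\qquad c(z)=\prod_ic(z_i).$$

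The argument of $c(z)$ is $\theta s(z)$. Therefore

$$\begin{aligned}
&\operatorname{Re}c(z)=-\varepsilon|\cos\theta|\,w_j\|v_j\|^2&&\text{if $\pm z$ is a placement of $v_j$},\\
&\operatorname{Re}c(z)>0&&\text{if $\omega(z)\le1$ and $z$ is not special}.
\end{aligned}\tag{10}$$

Take $\varepsilon$ small enough that $\sum_{\xi\in\tilde A\setminus\{0\}}|c(\xi)|\le1/4$. For $\lambda>0$, the function

$$\gamma(x)\sum_{\xi\in\tilde A}c(\xi)e^{-i\lambda\xi x}$$

is real and positive. Normalize it to a probability density and translate it to have mean zero. Call the resulting law $\mu$. Its characteristic function is

$$\varphi(t)=Z^{-1}e^{-i\beta t}\sum_{\xi\in\tilde A}c(\xi)e^{-(t-\lambda\xi)^2/2},\tag{11}$$

where $Z-1$, $\beta$ and $m_\mu-1$ are exponentially small in $\lambda^2$.

In what follows $\varepsilon$ is small and fixed, and $\lambda\to\infty$. Constants $C$ depend only on $r$, $\mathcal V$ and the choices of $\omega_\alpha$, $b_\alpha$ and $\theta$. **All estimates are uniform in the dimension $n$ and the unit vector $u\in\mathbb R^n$.**

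### D.2 An expansion valid for every basis vector

For $z\in\tilde A^n$ put $d(z,u)=\lambda\operatorname{dist}(z,\mathbb Ru)$, and let

$$\mathcal Z(u)=\{z\in\tilde A^n:\ d(z,u)\le\lambda^{1/4}\}.$$

For large $\lambda$, each $z\in\mathcal Z(u)$ is obtained from $\langle u,z\rangle u$ by rounding every coordinate to the nearest point of $\tilde A$. As $t$ increases from $0$, the rounded coordinates of $tu$ move monotonically away from $0$, each making at most $|A|$ jumps. Hence at most $2k|A|$ members of $\mathcal Z(u)$ have exactly $k\ge1$ nonzero entries. Such members satisfy $|c(z)|\le4^{-k}$.

Put $\omega'=(1+\omega_+)/2>1$. If $z$ has $k$ nonzero entries and $\omega(z)>1$, then

$$\omega(z)\ge\omega'+(1-\omega'/\omega_+)\,k\min_\alpha\omega_\alpha.$$

For small $\varepsilon$ this gives $|c(z)|\le\varepsilon^{\omega'}2^{-k}$. Summing over $k$,

$$\sum_{z\in\mathcal Z(u)}|c(z)|\le C,\qquad\sum_{z\in\mathcal Z(u),\ \omega(z)>1}|c(z)|\le C\varepsilon^{\omega'}.\tag{12}$$

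Write a real number as $\lambda\xi+y$, where $\lambda\xi$ is a nearest point of $\lambda\tilde A$. For large $\lambda$ and $|y|\le\lambda^{1/4}$, (11) gives

$$\big|\varphi(\lambda\xi+y)-c(\xi)e^{-y^2/2}\big|\le
\begin{cases}e^{-\lambda}y^2,&\xi=0,\\ e^{-\lambda},&\xi\ne0.\end{cases}\tag{13}$$

For $\xi=0$ we used that $\mu$ is centered: the difference and its first derivative vanish at $0$, and its second derivative is exponentially small in $\lambda^2$. Without any restriction on $y$, we also have

$$|\varphi(\lambda\xi+y)|\le e^{-y^2/4}.\tag{14}$$

For $|y|\le2$ this follows from (13) and the bound $|c(\xi)|\le1/4$ for $\xi\ne0$. For $|y|\ge2$, (11) bounds the left side by $2e^{-y^2/2}\le e^{-y^2/4}$.

We claim that, uniformly in $t\in\mathbb R$,

$$\prod_i\varphi(tu_i)=\sum_{z\in\mathcal Z(u)}c(z)e^{-\|tu-\lambda z\|^2/2}+O(e^{-\sqrt\lambda/4}).\tag{15}$$

At most one $z\in\tilde A^n$ satisfies $\|tu-\lambda z\|\le\lambda^{1/4}$. By (12), all other terms of the sum contribute $O(e^{-\sqrt\lambda/2})$. If there is no such $z$, (14) bounds the product by $e^{-\sqrt\lambda/4}$. If there is one, with $k$ nonzero entries, replace the factors one at a time using (13). All factors have modulus at most $1$, and those with $z_i\ne0$ have modulus at most $1/2$. The total error is at most $e^{-\lambda}(\sqrt\lambda+k2^{1-k})$. This proves (15).

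Let $a_1=\sqrt{2/r}$. For $a\in[0,a_1]$ put $K_a(y)=(a^2-y^2)_+$, so that $\min(y^2,a^2)=a^2-K_a(y)$. Its Fourier transform $4(\sin at-at\cos at)/t^3$ has $L^1$ norm at most $C$. Integration by parts on $[-a,a]$ gives, uniformly in $a$,

$$\kappa_a(t):=\int K_a(y)\gamma(y)\cos(ty)\,dy=-\frac{4a\gamma(a)\cos(at)}{t^2}+O(|t|^{-3}).\tag{16}$$

Let $\Gamma(a)=L(N(0,1),a)$. Integrate (15) against the Fourier transform of $K_a$, using

$$\|tu-\lambda z\|^2=(t-\lambda\langle u,z\rangle)^2+d(z,u)^2.$$

The terms for $z$ and $-z$ are complex conjugates, and $z=0$ gives the Gaussian term. We obtain

$$L(\mu_u,a)=\Gamma(a)-\sum_{z\in\mathcal Z(u)\setminus\{0\}}\operatorname{Re}c(z)\,e^{-d(z,u)^2/2}\,\kappa_a(\lambda\langle u,z\rangle)+O(e^{-\sqrt\lambda/4}).\tag{17}$$

### D.3 Lower bound for every basis

Let $G$ be standard normal, and define $a_0\in(0,a_1)$ by $\mathbb P(|G|>a_0)=r$. Vectors of order at most $1$ have finitely many possible lengths. By Dirichlet's simultaneous approximation theorem, we may let $\lambda\to\infty$ along a sequence for which

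$$\cos(a_0\lambda\|z\|)\to1\qquad\text{whenever }\omega(z)\le1.\tag{18}$$

For nonzero $z\in\mathcal Z(u)$,

$$\lambda|\langle u,z\rangle|=\big(\lambda^2\|z\|^2-d(z,u)^2\big)^{1/2}=\lambda\|z\|+O(\lambda^{-1/2}).$$

If also $\omega(z)\le1$, then (16) and (18) give

$$-\kappa_{a_0}(\lambda\langle u,z\rangle)=\frac{4a_0\gamma(a_0)+o(1)}{\lambda^2\|z\|^2}>0.$$

Put

$$\delta=8a_0\gamma(a_0)|\cos\theta|\,\varepsilon\lambda^{-2}.$$

By (10), (12) and (16), the terms of (17) contribute to $L(\mu_u,a_0)$ as follows.

- Non-special vectors of order at most $1$ contribute a nonnegative amount.
- Vectors of order greater than $1$ contribute at least $-C\delta\varepsilon^{\omega'-1}$ in total.
- A special pair $\pm z$ of pattern $j$ contributes at least $-(1+o(1))\delta w_j$.

The angles between special vectors belong to a finite set that does not depend on $n$. A special vector in $\mathcal Z(u)$ makes an angle $O(\lambda^{-3/4})$ with the line $\mathbb Ru$. For large $\lambda$ this has two consequences. First, two special vectors in $\mathcal Z(u)$ are collinear, hence equal up to sign by (S2). Second, if $u\perp u'$, then special vectors in $\mathcal Z(u)$ and $\mathcal Z(u')$ are exactly orthogonal.

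Thus each row of a matrix $U\in O(n)$ determines at most one placement, and these placements form a packing. Their total weight is at most $n\rho(\mathcal V)$. Averaging (17) over the rows and using $g(\mu_U,r)\ge L(\mu_U,a_0)$, we conclude that

$$D(\mu,r)\ge\Gamma(a_0)-\delta\big(\rho(\mathcal V)+C\varepsilon^{\omega'-1}+o(1)\big).\tag{19}$$

### D.4 Upper bound for $B(\mu)$

The vector $u_j$ has fixed dimension, so (S2) gives $\mathcal Z(u_j)=\{0,v_j,-v_j\}$ for large $\lambda$. By (10), (16) and (17), uniformly for $a\in[0,a_1]$,

$$L(\mu_{u_j},a)=\Gamma(a)-\delta w_j\chi_j(a)+o(\delta),\qquad\chi_j(a)=\frac{a\gamma(a)}{a_0\gamma(a_0)}\cos(a\lambda\|v_j\|).$$

The function $\chi_j$ is $C\lambda$-Lipschitz, and $\chi_j(a_0)\to1$ by (18). Also $L(N(0,m_\mu),a)=\Gamma(a)+o(\delta)$.

Since $\Gamma'(a)=2a\big(\mathbb P(|G|>a)-r\big)$, the point $a_0$ is the unique maximum of $\Gamma$, and $\Gamma''(a_0)<0$. Hence $\Gamma(a)\le\Gamma(a_0)-(a-a_0)^2/C$ on $[0,a_1]$. Whenever $\sum_j\pi_jw_j=1$, it follows that

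$$L(\nu_\pi,a)\le\Gamma(a_0)-\delta+o(\delta)+C\delta\lambda|a-a_0|-(a-a_0)^2/C.$$

The last two terms sum to at most $C\delta^2\lambda^2\le C\delta\varepsilon$. The second moment of $\nu_\pi$ is $m_\mu\le2$, so the maximum in (2) is attained in $[0,a_1]$. Therefore

$$B(\mu)\le\Gamma(a_0)-\delta\big(1-C\varepsilon-o(1)\big).\tag{20}$$

### D.5 Conclusion

Because $\rho(\mathcal V)<1$, we can fix $\varepsilon$ small and then $\lambda$ large so that (19) and (20) give $D(\mu,r)>B(\mu)$.

It remains to replace $\mu$ by a member of $\mathcal Q$. Let $\mu'$ be centered. Coupling the two i.i.d. sequences coordinate by coordinate gives $W_2(\mu_u,\mu'_u)\le W_2(\mu,\mu')$ for every unit vector $u$. The same bound holds for the pair $N(0,m_\mu)$, $N(0,m_{\mu'})$, and it passes to mixtures. By (3), both $D(\cdot,r)^{1/2}$ and $B(\cdot)^{1/2}$ are $1$-Lipschitz in $W_2$ on centered laws. Since $\mathcal Q$ is dense among these laws, the strict inequality holds for some member of $\mathcal Q$. ∎

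## References

[1] A. Amini, M. Unser, F. Marvasti, Compressibility of deterministic and random infinite sequences, *IEEE Trans. Signal Process.* 59 (2011).

[2] R. Gribonval, V. Cevher, M. E. Davies, Compressible distributions for high-dimensional statistics, *IEEE Trans. Inf. Theory* 58 (2012).

[3] J. F. Silva, M. S. Derpich, On the characterization of $\ell_p$-compressible ergodic sequences, *IEEE Trans. Signal Process.* 63 (2015).

[4] J. F. Silva, Compressibility analysis of asymptotically mean stationary processes, arXiv:2107.03975.

[5] S. Mallat, O. Zeitouni, A conjecture concerning optimality of the Karhunen–Loève basis in nonlinear reconstruction, arXiv:1109.0489.

[6] A. E. Litvak, K. Tikhomirov, Order statistics of vectors with dependent coordinates, and the Karhunen–Loève basis, *Ann. Appl. Probab.* 28 (2018).

[7] M. Gao, Z. Ji, C. Liu, A correlation-gap bound for nonlinear Gaussian PCA, arXiv:2607.15035.

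[8] B. Bénichou, N. Saito, Sparsity vs. statistical independence in adaptive signal representations: a case study of the spike process, arXiv:math/0104083.

[9] P. Pad, M. Unser, Optimality of operator-like wavelets for representing sparse AR(1) processes, arXiv:1312.1147.

[10] M. Effros, H. Feng, K. Zeger, Suboptimality of the Karhunen–Loève transform for transform coding, *IEEE Trans. Inf. Theory* 50 (2004).

[11] E. Akyol, K. Rose, A necessary and sufficient condition for transform optimality in source coding, *Proc. IEEE Int. Symp. Inf. Theory* (2011).

[12] D. Elkouss, D. Pérez-García, Memory effects can make the transmission capability of a communication channel uncomputable, *Nat. Commun.* 9 (2018), 1149.

[13] The uncomputability of quantum capacity, preprint, arXiv:2612.19998.

[14] The uncomputability of Gaussian network capacity, preprint, arXiv:2612.51166.

[15] L. Bowen, M. Chapman, A. Lubotzky, T. Vidick, The Aldous–Lyons conjecture I: Subgroup tests, arXiv:2408.00110.

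[16] L. Bowen, M. Chapman, T. Vidick, The Aldous–Lyons conjecture II: Undecidability, arXiv:2501.00173.

[17] A. Eskenazis, P. Nayar, T. Tkocz, Gaussian mixtures: entropy and geometric inequalities, *Ann. Probab.* 46 (2018).

[18] A. V. Geramita, J. Seberry, *Orthogonal Designs: Quadratic Forms and Hadamard Matrices*, Marcel Dekker, 1979.

[19] L. Goldstein, Bounds on the constant in the mean central limit theorem, *Ann. Probab.* 38 (2010).

[20] J. Bruna, O. Regev, M. J. Song, Y. Tang, Continuous LWE, *Proc. ACM Symp. Theory of Computing* (2021).
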